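\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf A Square-Root Law for the Cardinality\\of High Dimensional Portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Portfolio selection with a limit on the number of holdings is NP-hard, yet long-only optimizers run on historical data tend to return few assets without being asked to. We show that sampling noise in the market factor forces this behavior. With $n$ observations of $d$ assets that load positively on a common factor with a smooth density, the sample-optimal portfolio needs only $O(\sqrt{n\log d})$ assets. One bound serves every quasi-concave criterion of the realized returns, including expected utility, variance, expected shortfall and the Sharpe ratio. It requires no penalty, no sparsity of the population optimum and no restricted eigenvalue condition. In a centered Gaussian market with arbitrary covariance its leading term is $\nu\sqrt{2n\log d}$, where $1+\nu^2$ is the ratio of the largest asset variance to the smallest long-only variance. For smooth utilities in a one-factor market we find the exact asymptotic number of holdings. Finally, we show that the law marks a computational threshold, which is sharp for minimum variance. If $c\sqrt{2n\log d}$ holdings are allowed, a convex program solves the constrained problem with high probability when $c>\nu$. When $c<\nu$, no polynomial-time algorithm does so in all such markets unless $\mathrm{NP}=\mathrm{RP}$.
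\end{abstract}

\section{Introduction}

An investor who can choose among thousands of assets usually wants to hold far fewer. A cardinality constraint expresses this wish, but it makes even the mean-variance problem NP-hard \citep{bienstock}, and hardness persists for one-factor covariance matrices \citep{gondauri}. These results concern worst-case inputs. In practice the input is a random sample of returns, and the number of observations $n$ is often smaller than the number of assets $d$.

\citet{dgw} study expected utility maximization in this regime. They replace the expectation by its sample average approximation (SAA), solve an $l_1$-regularized problem on the nonnegative orthant, and normalize the solution. On S\&P 500 and Russell 2000 data this convex procedure selects a small fraction of the available stocks. They propose that it solves the cardinality-constrained problem exactly under a single crossing condition. That condition is not sufficient (Example~\ref{ex:counter}), so it remains to be understood when convex optimization can take the place of combinatorial search.

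The sparsity of long-only sample portfolios has been observed many times \citep{jm,brodie}, but it has been explained only in special settings. \citet{gks} and \citet{ks} describe the long-only minimum variance portfolio of a given factor covariance matrix, where sparsity comes from differences among the loadings. \citet{kpc} use the replica method to study sample variance minimization for independent Gaussian assets with $d$ proportional to $n$. The statistical theory of simplex constraints shows that they adapt to a target that is already sparse \citep{lrs}. These accounts do not cover general preferences, or a market with a common factor whose true optimum holds every asset. We therefore ask:
\begin{center}
\emph{How many assets does a sample-optimal portfolio hold, and for which limits on that number can the constrained problem be solved efficiently?}
\end{center}

We show that the scale $\sqrt{n\log d}$ governs both questions. Theorem~\ref{thm:main} bounds the number of holdings, for every convex preference, by a maximum of $d$ score statistics that do not involve the preference. This replaces the bound $n+1$ given by Carath\'eodory's theorem, which to our knowledge was the only one available in this generality. Theorem~\ref{thm:exact} gives the exact asymptotic number of holdings in a one-factor market. Theorem~\ref{thm:hard} shows that smaller limits lead to NP-hard problems, even on independent and identically distributed (i.i.d.) samples. For minimum variance the upper and lower bounds agree, including the constant.

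Our starting point is the theory of degrees of freedom. The divergence of a least squares projection onto a polyhedron is the dimension of the face that contains the fit \citep{mw,kato}. For least squares with a Gaussian factor and equal loadings, Stein's formula then gives our bound in expectation. \citet{bz} use a second-order Stein formula to bound the variance of the size of the Lasso model, and \citet{bs} differentiate more general M-estimators. In our problem the noise also deforms the polyhedron, and the criterion need not be concave or smooth. We replace Stein's formula by a change of variables, which for least squares is a relative of the one behind Steiner's formula and the Wills functional \citep[see][]{mourtada}. Sparsity without a penalty is also known for the nonparametric maximum likelihood estimator of Gaussian mixtures, where it is called self-regularization \citep{pw,hsw}.

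\section{Market Characteristics}\label{sec:market}

Let $X\in\RR^{n\times d}$ be the matrix of observed price relatives, or of returns, with columns $x_1,\dots,x_d$. A long-only portfolio is a point $w$ of the probability simplex $\Delta_d$, and $Xw\in\RR^n$ is its realized return vector. The feature of equity markets that we use is a source of risk to which every asset is positively exposed.

\begin{assumption}[Common Factor]\label{ass:factor}
We have $X=M\beta^\top+Y$, where $\beta\in[1,B]^d$ is fixed and, conditionally on $Y=[y_1,\dots,y_d]$, the factor path $M\in\RR^n$ has a continuously differentiable density $p$.
\end{assumption}

Any positive loadings can be brought into this form by rescaling $M$. The matrix $Y$ is unrestricted. It may contain further factors, duplicated assets and serial dependence.

Every Gaussian market with undiversifiable risk satisfies the assumption, whether or not it is presented as a factor model. Let the rows of $X$ be i.i.d.\ copies of $\cX\sim N(\mu,\Sigma)$, and put
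\begin{equation}\label{eq:nu}
\tau^2=\min_{w\in\Delta_d}w^\top\Sigma w,\qquad
\bar\sigma^2=\min_{m\in\RR}\max_j\EE(\cX_j-m)^2,\qquad
\nu^2=\bar\sigma^2/\tau^2-1 .
\end{equation}
Suppose that $\tau>0$ and that $w^\circ$ attains the first minimum. The vector $\beta=\Sigma w^\circ/\tau^2$ satisfies $\beta_j\ge1$ by the optimality of $w^\circ$, and $\beta_j\le\bar\sigma/\tau$ by the Cauchy--Schwarz inequality. If $M$ is $Xw^\circ$ plus a constant, then $Y=X-M\beta^\top$ is independent of $M$.

Some condition of this kind is needed. If the entries of $X$ are i.i.d.\ standard normal and $d\ge3n$, the origin lies in the convex hull of the columns with probability tending to one \citep{wendel}. Almost surely it does not lie in the convex hull of any $n$ of them. Minimizing $\|Xw\|_2^2$ then requires $n+1$ assets.

\section{Statistical Methodology}

\subsection{Convex Relaxations}

For a function $U$ of the realized return vector, we compare the problems
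\begin{align}
&\max_{w\in\Delta_d,\ \|w\|_0\le s}\ U(Xw),\label{opt:card}\\
&\max_{w\in\Delta_d}\ U(Xw).\label{opt:relax}
\end{align}

\begin{definition}[Criteria]
A \emph{criterion} is a nonrandom function $U:\RR^n\to[-\infty,\infty]$ whose superlevel sets $\{U\ge q\}$ are closed and convex. A \emph{regular criterion} is a nonrandom $C^2$ function $U$ on an open convex set $\cD\subseteq\RR^n$ such that
\[
h^\top\nabla^2U(z)h<0\quad\text{whenever } h\neq0\text{ and }h^\top\nabla U(z)=0 .
\]
For a regular criterion, portfolios with $Xw\notin\cD$ are infeasible.
\end{definition}

The SAA objective $U(z)=n^{-1}\sum_iu(z_i)$ is a criterion for every closed concave $u$, and it is regular if $u$ is $C^2$ with $u''<0$. The mean-variance objective is also regular. Other criteria are the negatives of the sample variance and of the expected shortfall, and the positive parts of the Sharpe and Sortino ratios.

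We write $\hat s$ for the smallest cardinality of a solution to \eqref{opt:relax}. Problems \eqref{opt:card} and \eqref{opt:relax} thus share a solution if and only if $s\ge\hat s$. A solution is \emph{basic} if the columns that it holds are affinely independent. Gaussian elimination turns any solution into a basic one. For a regular criterion, $\bar s$ denotes the \emph{largest} cardinality of a basic solution, and $\bar s=0$ if there is no solution. When $s\ge\bar s$, every basic solution to \eqref{opt:relax} solves \eqref{opt:card}.

\citet{dgw} use a different convex problem,
\begin{equation}\label{opt:l1}
\max_{w\in\RR^d_+}\ \frac1n\sum_{i=1}^nu\big((Xw)_i\big)-\lambda\|w\|_1 .
\end{equation}
Their equivalence theorem concerns the population versions of \eqref{opt:l1} and \eqref{opt:card}, for a strictly increasing and strictly concave $u$. It states that the normalized solution to the first solves the second, with $s$ equal to its own cardinality, if the two wealth distributions cross at most once.

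\begin{example}[Single Crossing Is Not Sufficient]\label{ex:counter}
Let $u(z)=1-e^{-z}$ and $\cX_1=1$, and let $\cX_2$ equal $1/2$ or $2$ with equal probabilities. The expected utility of $w$ is $1-e^{-\|w\|_1}\phi(w_2)$, where $\phi(t)=(e^{t/2}+e^{-t})/2$ has the unique minimizer $t^*=\frac23\log2$. For $\lambda=e^{-2}\phi(t^*)$ the regularized solution is $(2-t^*,t^*)$, so its normalized risky weight is $t^*/2$. The constrained problem with $s=2$ has the unique solution $(1-t^*,t^*)$. The two portfolios differ, although their wealth distributions cross only at $1$.
\end{example}

The penalty changes the investor's preferences. The new preferences are still convex, so our upper bounds also apply to \eqref{opt:l1}.

\begin{proposition}[Regularization Is a Change of Criterion]\label{prop:l1}
Let $\lambda>0$, and let $u$ be $C^2$ on $(0,\infty)$ with $u''<0$, $u'(\infty)=0$ and $u(0)=u(0+)$. There is a regular criterion such that, for every $X$ with positive entries, the solutions to \eqref{opt:relax} are exactly the normalized nonzero solutions to \eqref{opt:l1}.
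\end{proposition}

\subsection{The Square-Root Law}

Let $\rho=\nabla\log p$ be the score of the factor path, with $\rho=0$ where $p=0$. Define
\begin{equation}\label{eq:xi}
\xi_j=\Big(1-\frac1{\beta_j}\Big)\big(n+\rho(M)^\top M\big)+\frac{\rho(M)^\top y_j}{\beta_j},\qquad \Xi=\max_{j\le d}\xi_j .
\end{equation}
For i.i.d.\ observations, under mild integrability conditions, each $\xi_j$ is a sum of $n$ independent centered variables.

\begin{theorem}[Cardinality Bound for All Criteria]\label{thm:main}
Suppose that Assumption~\ref{ass:factor} holds. For every criterion and all $K\ge0$, $a>0$ and $0<r\le1/(2B)$,
\begin{equation}\label{eq:main}
\PP\big\{\hat s\ge1+(1+r)(K+a)\big\}\le e^{-ra}+\frac{2B}{a}\,\EE(\Xi-K)_+ .
\end{equation}
For every regular criterion, the same bound holds for $\bar s$.
\end{theorem}

The idea is simplest when all loadings equal one. A solution with $k+1$ holdings absorbs small changes of the factor path in $k$ directions: its weights adjust, and its return vector $z$ stays fixed. The map $M\mapsto M+r(M-z)$ therefore expands volume by $(1+r)^k$. Convexity of the preferences makes this map one-to-one. Since total probability cannot exceed one, the expansion must be offset by a fall in the density $p$, and $\Xi$ limits how fast the density can fall.

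The next two corollaries make the bound explicit. Both also hold for $\bar s$ when the criterion is regular.

\begin{corollary}[Gaussian Markets]\label{cor:gauss}
Let the rows of $X$ be i.i.d.\ $N(\mu,\Sigma)$ with $\tau>0$ in \eqref{eq:nu}. For $\delta\in(0,1)$, put $B=\bar\sigma/\tau$, $L=\log(4Bd/\delta)$ and $K_\delta=\nu(1+1/L)(\sqrt{2nL}+\sqrt2L)$. For every criterion, with probability at least $1-\delta$,
\[
\hat s\le1+K_\delta+2\sqrt{K_\delta\log(2/\delta)}+3B\log(2/\delta).
\]
In particular, if $\nu$ is bounded, $d\to\infty$ and $\log d=o(n)$, then $\hat s\le(\nu+o_\PP(1))\sqrt{2n\log d}$.
\end{corollary}

\begin{corollary}[Finite Fisher Information]\label{cor:fisher}
In Assumption~\ref{ass:factor}, let $B$ be fixed and let $M$ be independent of $Y$. Suppose that the $M_i$ are i.i.d.\ with a fixed $C^1$ density whose score $\rho_0$ satisfies $I=\EE\rho_0(M_1)^2<\infty$ and $\EE M_1^2\rho_0(M_1)^2<\infty$. Suppose also that the entries of $Y$ are bounded by a constant, and that $\max_j\|y_j\|_2^2/n\le\sigma^2+o_\PP(1)$. If $d\to\infty$ and $\log d=o(n)$, then for every sequence of criteria,
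\[
\hat s\le\big(\sigma\sqrt I+o_\PP(1)\big)\sqrt{2n\log d}.
\]
\end{corollary}

Corollary~\ref{cor:fisher} covers heavy-tailed factors such as Student's $t$. It also covers compactly supported factors, and hence positive price relatives and logarithmic utility.

The criterion must be fixed before the data are seen. If it is selected from $N$ fixed candidates, for instance by cross-validation over a grid of risk aversion parameters, Corollary~\ref{cor:gauss} applies with $\delta/N$ in place of $\delta$.

\subsection{Exact Number of Holdings}

We next show that the order $\sqrt{n\log d}$ is attained by the usual utility functions.

\begin{assumption}[Smooth Utility]\label{ass:utility}
The real variables $M_0$ and $\varepsilon$ are sub-Gaussian, with $\EE\varepsilon=0$ and $\EE\varepsilon^2=\sigma^2>0$. The interval $J$ contains all points within $2\|\varepsilon\|_\infty$ of the support of $M_0$, so that $J=\RR$ if $\varepsilon$ is unbounded. The function $u$ is $C^3$ on $J$, with $\sup_Ju''<0$ and with $u''$ and $u'''$ bounded, and $\EE u'(M_0)^2>0$. The criterion is $U(z)=n^{-1}\sum_iu(z_i)$, and we put
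\[
\alpha=\sigma\,\frac{\EE|u''(M_0)|}{\sqrt{\EE u'(M_0)^2}} .
\]
\end{assumption}

This includes the logarithmic, power and exponential utilities when $J$ is a compact subset of $(0,\infty)$. It includes quadratic utility with Gaussian returns.

\begin{theorem}[Exact Cardinality]\label{thm:exact}
Suppose that Assumption~\ref{ass:utility} holds. Let $X_{ij}=M_i+\varepsilon_{ij}$, where the $M_i$ and $\varepsilon_{ij}$ are mutually independent copies of $M_0$ and $\varepsilon$, and let $d=n^{\kappa+o(1)}$ with $\kappa>1/2$. Then every solution $\hat w$ to \eqref{opt:relax} satisfies
\[
\|\hat w\|_0=\big(\alpha+o_\PP(1)\big)\sqrt{2n\log(d/\sqrt n)} .
\]
\end{theorem}

The population optimum in this market holds all $d$ assets with equal weights, so the sparsity is entirely an effect of sampling. When $M_0$ has score $\rho_0$, integration by parts gives $\EE|u''(M_0)|=\EE u'(M_0)\rho_0(M_0)$. Hence $\alpha\le\sigma\sqrt I$, with equality when $u'$ is proportional to $\rho_0$. The constant in Corollary~\ref{cor:fisher} is thus a Cram\'er--Rao bound over all investors.

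\subsection{Computational Complexity}

Above the bound of Theorem~\ref{thm:main}, the cardinality constraint can be dropped. We now show that there is no efficient general method for limits a constant factor smaller.

An algorithm may request any entry of $X$ to within $2^{-N}$, at cost $N$. We say that it \emph{solves} \eqref{opt:card} on a class of markets if, for every market in the class with $n$ large, it returns with probability at least $1/2$ a feasible portfolio whose value is within $1/(n\log^2n)$ of the optimum. The probability is over both the sample and the algorithm. A distribution is \emph{samplable} if it can be simulated to within $2^{-N}$, with failure probability $2^{-N}$, in time polynomial in $N$.

\begin{theorem}[Hardness Below the Threshold]\label{thm:hard}
Suppose that Assumption~\ref{ass:utility} holds with $M_0$ and $\varepsilon$ samplable, and let $0<c<\alpha$. There are an integer $\kappa$ and a class of markets $X=M\one^\top+Y$ with $d=n^\kappa$ and the following properties.
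\begin{enumerate}
\item[(a)] The $M_i$ are i.i.d.\ copies of $M_0$, independent of $Y$. The rows of $Y$ are i.i.d., each is a linear image of independent copies of $\varepsilon$, and $\max_j\EE Y_{ij}^2\le\sigma^2+o(1)$.
\item[(b)] Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm solves \eqref{opt:card} on this class with $s=\lfloor c\sqrt{2n\log d}\rfloor$.
\end{enumerate}
\end{theorem}

The reduction is from exact cover, as in \citet{natarajan}, but it has to tolerate sampling noise. We embed the instance in a large market to which Theorem~\ref{thm:exact} applies. There each additional holding has a definite value, so a nearly optimal portfolio cannot waste a single holding on the embedded instance. The theorem concerns nearly exact optimization. The larger error $O(1/s)$ is attained by the Frank--Wolfe method \citep{jaggi}.

\section{Particular Cases}

\subsection{Minimum Variance}

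Let $\mathcal G(\nu,\kappa)$ be the class of i.i.d.\ centered Gaussian markets with $\tau\ge1$, $\max_j\Sigma_{jj}\le1+\nu^2$ and $n\le d\le n^\kappa$. We take $U(z)=-\|z\|_2^2/n$. Centering at the sample mean would only replace $n$ by $n-1$.

\begin{corollary}[Sharp Computational Threshold]\label{cor:sharp}
Fix $\nu,c>0$, and let $s=\lfloor c\sqrt{2n\log d}\rfloor$.
\begin{enumerate}
\item[(a)] Let $c>\nu$ and let $\kappa$ be arbitrary. With probability tending to one uniformly on $\mathcal G(\nu,\kappa)$, every basic solution to \eqref{opt:relax} solves \eqref{opt:card} exactly. Moreover, a randomized polynomial-time algorithm solves \eqref{opt:card} on $\mathcal G(\nu,\kappa)$.
\item[(b)] Let $c<\nu$ and let $\kappa$ be large enough. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm solves \eqref{opt:card} on $\mathcal G(\nu,\kappa)$.
\end{enumerate}
\end{corollary}

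\subsection{Logarithmic and Exponential Utility}

For $u(z)=\log(z+\eta)$ we have $\alpha=\sigma\{\EE(M_0+\eta)^{-2}\}^{1/2}$. When $\eta=0$ and price relatives are close to one, $\alpha\sqrt n$ is close to the idiosyncratic volatility accumulated over the estimation window. The number of holdings is proportional to this volatility and depends on $d$ only through a logarithm.

For $u(z)=1-e^{-az}$ we have $\alpha=\sigma a\,\EE e^{-aM_0}/(\EE e^{-2aM_0})^{1/2}$, which is about $\sigma a$ for small $a$. Suppose that the density of $M_0$ behaves like $(x-x_0)^k$ at its left endpoint $x_0$. Then $\alpha$ is of order $a^{(1-k)/2}$ as $a\to\infty$. For $k>1$, the number of holdings first rises and later falls with risk aversion. For a uniform factor, $k=0$ and $\alpha$ is unbounded, so the smoothness condition in Corollary~\ref{cor:fisher} cannot be dropped.

\subsection{Short Sales}

For $g\ge1$, the portfolios with $\one^\top w=1$ and $\|w\|_1\le g$ form the convex hull of the $d^2$ portfolios $\frac{g+1}2e_j-\frac{g-1}2e_l$. These have positive loadings if $(g+1)\min_j\beta_j>(g-1)\max_j\beta_j$. We may then apply Theorem~\ref{thm:main} with these portfolios as the assets. The number of stocks held is at most twice the resulting bound.

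\section{Conclusion}

When every asset is exposed to a common risk with a smooth distribution, optimizing a convex preference over $n$ observations requires only $O(\sqrt{n\log d})$ holdings. A cardinality constraint above this level is redundant, and one below it can be NP-hard to optimize under. The same law limits diversification. In the market of Theorem~\ref{thm:exact}, a portfolio with $s$ holdings has idiosyncratic variance at least $\sigma^2/s$, compared with $\sigma^2/d$ for equal weights. Under either of our two explicit bounds, changing the regular criterion cannot bring this variance below order $(n\log d)^{-1/2}$ for a basic solution.

Several limitations remain. The computational threshold is located exactly for minimum variance, but only up to a constant factor for general utilities. Our bounds hold for each criterion, and we have not shown that they hold simultaneously for all risk-averse investors. They depend on the most volatile asset and may be conservative for short samples, and we have not tested them on market data. Finally, they do not cover methods that penalize the weights directly, such as covariance shrinkage.

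\clearpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}

\section{The Cardinality Bound}

\subsection{A Change of Variables}

Let $U$ be a regular criterion. On any line, every critical point of $U$ is a strict local maximum, so $U$ has no interior local minimum on a segment. It follows that
\begin{equation}\label{eq:sqc}
U(z'')>\min\{U(z),U(z')\}\quad\text{for }z''\text{ strictly between distinct }z,z'\in\cD .
\end{equation}
It also follows that
\begin{equation}\label{eq:pc}
z'\ne z\ \text{ and }\ \nabla U(z)^\top(z'-z)\le0\quad\Longrightarrow\quad U(z')<U(z).
\end{equation}
Indeed, $U$ is then smaller than $U(z)$ at points of the segment close to $z$, and \eqref{eq:sqc} applies. So the first-order conditions are sufficient for optimality, and $U$ has at most one critical point on any affine subspace.

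Fix $Y$, and write $X(m)=m\beta^\top+Y$ for $m\in\RR^n$, with columns $x_j(m)$. For a nonempty $S\subseteq[d]$, let $O_S$ be the set of $m$ such that $\{x_j(m):j\in S\}$ is affinely independent and the restriction of $U$ to its affine hull has a critical point. Write this point as $z_S(m)=X(m)w_S(m)$, where $w_S(m)$ vanishes off $S$ and sums to one.

\begin{lemma}[Spectrum of the Solution Map]\label{lem:spec}
The set $O_S$ is open, and $w_S$ is $C^1$ on it. With $k=|S|-1$ and $b=\beta^\top w_S(m)$, the Jacobian matrix of $z_S$ at $m$ has characteristic polynomial $t^k(t-b)^{n-k}$.
\end{lemma}

\begin{proof}
Let the columns of $E\in\RR^{d\times k}$ be a basis of the vectors that vanish off $S$ and sum to zero. Parametrize the weights as $w_0+E\gamma$. The matrix $V=X(m)E$ has rank $k$, and we denote its range by $\mathcal V$. With $\theta=\nabla U(z)$ and $H=\nabla^2U(z)$, the critical point equation is $V^\top\theta=0$. Its derivative in $\gamma$ is $V^\top HV$, which is negative definite because $\mathcal V\perp\theta$. The implicit function theorem and the uniqueness of critical points give the first claim.

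Let $T$ be the Jacobian matrix of $z_S$. Differentiating $z=X(m)w$ and $V^\top\theta=0$ in a direction $h$ gives
\[
Th-bh\in\mathcal V,\qquad (\theta^\top h)E^\top\beta+V^\top HTh=0 .
\]
If $h\in\mathcal V$, then $Th\in\mathcal V$ and $\theta^\top h=0$. Hence $V^\top HTh=0$, which forces $Th=0$. Thus $T$ vanishes on $\mathcal V$ and acts as multiplication by $b$ on $\RR^n/\mathcal V$.
\end{proof}

Let $A_S\subseteq O_S$ be the Borel set on which $w_S$ is positive on $S$ and $\nabla U(z_S)^\top(x_j-z_S)\le0$ for all $j$. By \eqref{eq:pc}, it is the set of $m$ for which \eqref{opt:relax} has a basic solution with support $S$. Make the sets $A_S$ disjoint, giving priority to larger $S$, and let $A$ be their union. For $m\in A_S$ put $w=w_S(m)$, $z=z_S(m)$, $b=\beta^\top w\in[1,B]$ and $k=|S|-1$, so that $k=\bar s-1$. Define
\[
\Phi_t(m)=m+t(m-z),\qquad J_t(m)=(1+t)^k(1+t-tb)^{n-k}.
\]

\begin{lemma}[Change of Variables]\label{lem:cov}
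For $0\le t\le1/(2B)$ and every Borel function $g\ge0$,
\[
\int_Ag(\Phi_t(m))J_t(m)\,dm\le\int_{\RR^n}g(m)\,dm .
\]
\end{lemma}

\begin{proof}
We may assume that $t>0$. On $A_S$, the map $\Phi_t$ agrees with a $C^1$ map on $O_S$. Its Jacobian determinant there is $J_t>0$, by Lemma~\ref{lem:spec}. By the area formula, it suffices to show that $\Phi_t$ is one-to-one on $A$.

Suppose that $\Phi_t(m)=\Phi_t(m')$, and use primes for the quantities attached to $m'$. Then $m'-m=\frac t{1+t}(z'-z)$. If $z\neq z'$, we may assume by symmetry that $U(z')\ge U(z)$. In the market $X(m)$, the portfolio $w'$ has return vector
\[
X(m)w'=z'-b'(m'-m)=z'-\frac{tb'}{1+t}(z'-z).
\]
This point lies strictly between $z$ and $z'$. By \eqref{eq:sqc} its value exceeds $U(z)$, which contradicts the optimality of $z$. Hence $z=z'$ and $m=m'$.
\end{proof}

\subsection{Proof of the Main Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
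\emph{Regular criteria.} Condition on $Y$, and regard $\xi_j$ and $\Xi$ as functions of the factor path. Let $A'=\{m\in A:k\ge(1+r)(K+a)\}$ and fix $m\in A'$. For $0\le t\le r$, put
\[
c=b-1,\qquad m_t=\Phi_t(m),\qquad f(t)=J_t(m)\,p(m_t).
\]
Since $z-m=cm+Yw$ and $m_t=m-t(z-m)$, we have $cm_t+Yw=(1-tc)(z-m)$. Where $p(m_t)>0$,
\begin{align*}
\frac{f'(t)}{f(t)}&=\frac k{1+t}-\frac{(n-k)c}{1-tc}-\rho(m_t)^\top(z-m)\\
&=\frac1{1-tc}\Big[\frac{kb}{1+t}-nc-\rho(m_t)^\top(cm_t+Yw)\Big].
\end{align*}
By \eqref{eq:xi},
\[
nc+\rho(m_t)^\top(cm_t+Yw)=\sum_jw_j\beta_j\xi_j(m_t)\le b\,\Xi(m_t).
\]
Moreover, $k/(1+t)\ge K+a$ and $1\le b/(1-tc)\le2B$. Therefore
\[
f'(t)\ge af(t)-2B\big(\Xi(m_t)-K\big)_+f(t).
\]
This also holds where $p(m_t)=0$, because $\nabla p$ vanishes there. Multiplying by $e^{-at}$ and integrating over $[0,r]$ gives
\[
p(m)\le e^{-ra}p(m_r)J_r(m)+2B\int_0^re^{-at}\big(\Xi(m_t)-K\big)_+\,p(m_t)J_t(m)\,dt .
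\]
Integrate over $m\in A'$, and apply Lemma~\ref{lem:cov} with $g=p$ and with $g=(\Xi-K)_+p$. Averaging over $Y$ gives \eqref{eq:main} for $\bar s$.

\emph{General criteria.} We construct regular criteria $U_N$ such that, on every polytope $P$, all limit points of the maximizers of $U_N$ maximize $U$. We may assume that $U\not\equiv-\infty$. Enumerate the rationals $q$ for which $\{U\ge q\}$ is nonempty, and arrange the first $N$ of these level sets as $C_1\supseteq\dots\supseteq C_N$. Let $R\ge1$ bound their distance functions on the ball $\{\|z\|_2\le N\}$. Put $\epsilon=1/(4NR)$ and
\[
F=\sum_{l\le N}\epsilon^l\dist(\cdot,C_l).
\]
This function is convex. By mollifying it and adding a small multiple of $\|z\|_2^2$, we obtain a smooth strongly convex function $-U_N$ that is within $\epsilon^{N+1}$ of $F$ on the ball.

Suppose that $P$ lies in the ball and meets $C_l$. Then $\min_PF\le2R\epsilon^{l+1}$, so the maximizer $z_N$ of $U_N$ on $P$ satisfies
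\[
\epsilon^l\dist(z_N,C_l)\le F(z_N)\le2R\epsilon^{l+1}+2\epsilon^{N+1}\le\epsilon^l/N .
\]
Every limit point of $(z_N)$ therefore lies in every set $\{U\ge q\}$, $q$ rational, that meets $P$. Hence it maximizes $U$ on $P$.

Apply this to $P=X\Delta_d$. Every limit point of basic solutions for the $U_N$ solves \eqref{opt:relax} for $U$. Since $\|\cdot\|_0$ is lower semicontinuous, $\hat s(U)\le\liminf_N\bar s(U_N)$. These variables are integers, so Fatou's lemma gives \eqref{eq:main}.
\end{proof}

\subsection{The Regularized Problem}

\begin{proof}[Proof of Proposition~\ref{prop:l1}]
Let $G(z)=n^{-1}\sum_iu(z_i)$ and $\cD=\{z\in(0,\infty)^n:u'(0+)\one^\top z/n>\lambda\}$. For positive $z$, the function $a\mapsto G(az)-\lambda a$ is strictly concave on $[0,\infty)$. Its maximizer $a(z)$ is positive if $z\in\cD$ and zero otherwise. So the claimed correspondence holds for $U(z)=G(a(z)z)-\lambda a(z)$ on $\cD$. It remains to check that $U$ is regular.

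Put $\theta=\nabla G(az)$ and $H=\nabla^2G(az)$. The equation $z^\top\theta=\lambda$ shows that $a(z)$ is $C^1$. We have $\nabla U=a\theta$, so $U$ is $C^2$. Let $h\ne0$ satisfy $h^\top\theta=0$, let $\dot a$ be the derivative of $a$ along $h$, and put $q=\dot az+ah$. Differentiating $z^\top\theta=\lambda$ gives $z^\top Hq=0$. Hence
\[
h^\top\nabla^2U(z)h=a\,h^\top Hq=q^\top Hq .
\]
If $q=0$, then $\dot a\lambda=q^\top\theta=0$, and so $h=0$. Thus $q\ne0$ and $q^\top Hq<0$.
\end{proof}

\section{Explicit Bounds}

Suppose that $\log\EE e^{t\xi}\le Vt^2/(2(1-ct))$ for $0<t<1/c$, and put $x(L)=\sqrt{2VL}+cL$. Then $\PP\{\xi>x(L)\}\le e^{-L}$ for all $L>0$ \citep[Section 2.4]{blm}. Since $x$ is concave and $x(0)=0$,
\begin{equation}\label{eq:gamma}
\EE\big(\xi-x(L)\big)_+\le\int_L^\infty e^{-l}x'(l)\,dl\le e^{-L}x(L)/L .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Use the decomposition of Section~\ref{sec:market}, with $M_i=m+\tau g_i$. Here $m$ attains the second minimum in \eqref{eq:nu}, and the $g_i$ are standard normal. Then $X_{ij}=m+\tau(\beta_jg_i+\eta_{ij})$, where the $\eta_{ij}$ are Gaussian and independent of $g$, and $\beta_j^2+\EE\eta_{ij}^2\le1+\nu^2$. Since $\rho(M)=-g/\tau$,
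\[
\xi_j=\frac1{\beta_j}\sum_{i=1}^n\big[(\beta_j-1)(1-g_i^2)-g_i\eta_{ij}\big].
\]
Each term, including the factor $1/\beta_j$, is centered and has variance
\[
\beta_j^{-2}\big[2(\beta_j-1)^2+\EE\eta_{ij}^2\big]\le\beta_j^2-1+\EE\eta_{ij}^2\le\nu^2 .
\]
It is a quadratic polynomial in Gaussian variables. After a rotation it takes the form $\sum_l[\lambda_l(G_l^2-1)+b_lG_l]$, with independent standard normal $G_l$ and $\sum_l(2\lambda_l^2+b_l^2)\le\nu^2$. Its log moment generating function is
\[
\sum_l\Big[-t\lambda_l-\tfrac12\log(1-2t\lambda_l)+\frac{t^2b_l^2}{2(1-2t\lambda_l)}\Big]\le\frac{\nu^2t^2}{2(1-\sqrt2\nu t)} .
\]
Thus \eqref{eq:gamma} applies to $\xi_j$ with $V=n\nu^2$ and $c=\sqrt2\nu$.

Put $\ell=\log(2/\delta)$. In Theorem~\ref{thm:main}, take $K=x(L)$, $1/r=2B+\sqrt{K_\delta/\ell}$ and $a=K/L+\ell/r$. The right side of \eqref{eq:main} is at most $e^{-\ell}+2Bde^{-L}=\delta$. Finally,
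\[
(1+r)(K+a)=(1+r)(K_\delta+\ell/r)\le K_\delta+2\sqrt{K_\delta\ell}+3B\ell .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fisher}]
Fix $0<\epsilon\le1/(2B)$, and condition on a matrix $Y$ with $\max_j\|y_j\|_2^2\le n(\sigma^2+\epsilon)$. Write $\rho_i=\rho_0(M_i)$. Integration by parts gives $\EE\rho_i=0$ and $\EE(1+M_i\rho_i)=0$. In particular, $\EE|n+\rho(M)^\top M|=O(\sqrt n)$.

By truncating and centering, write $\rho_i=\rho_i'+\rho_i''$, where $\rho_i'$ is bounded and centered with variance at most $I$, and $\EE\rho_i''^2\le\epsilon^2$. Bernstein's inequality shows that \eqref{eq:gamma} applies to $\sum_i\rho_i'Y_{ij}/\beta_j$, with $V=nI(\sigma^2+\epsilon)$ and $c=O_\epsilon(1)$. If $|Y_{ij}|\le C$, symmetrization and Hoeffding's lemma give
\[
\EE\max_j\Big|\sum_i\rho_i''Y_{ij}\Big|\le2C\epsilon\sqrt{2n\log(2d)}.
\]
Take $K=x(\log d)\sim\sqrt{2nI(\sigma^2+\epsilon)\log d}$. The three bounds give $\EE(\Xi-K)_+\le(3C\epsilon+o(1))\sqrt{n\log d}$. With $r=\epsilon$ and $a=\sqrt{\epsilon n\log d}$, the right side of \eqref{eq:main} is at most $6BC\sqrt\epsilon+o(1)$. Now let $\epsilon\to0$.
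\end{proof}

\section{Exact Number of Holdings}\label{sec:S3}

We use a setting that also serves for Theorem~\ref{thm:hard}. Let $Z=[F,G]$ have $n$ rows and i.i.d.\ entries distributed as $\varepsilon$, independent of $M$. The block $G$ has $d=n^{\kappa+o(1)}$ columns. The block $F$ has at most $n$ columns and may be empty. For $v=(h,w)$ with $\|v\|_1\le2$, define
\[
Q(v)=\sum_{i=1}^nu\big(M_i+(Zv)_i\big).
\]
All arguments of $u$ lie in $J$. Put $\theta_i=u'(M_i)$ and $D=\operatorname{diag}(|u''(M_i)|)$, and let
\[
\Lambda=\sigma\|\theta\|_2,\qquad R=\frac{\sigma^2\tr D}{\Lambda},\qquad \gamma(v)=\frac{\nabla Q(v)}{\Lambda},\qquad \zeta=\gamma(0)=\frac{Z^\top\theta}{\Lambda} .
\]
By the law of large numbers, $\Lambda$ is of order $\sqrt n$ and $R=(\alpha+o_\PP(1))\sqrt n$. Below, $\tO$ hides constants and powers of $\log n$, and ``with high probability'' means with probability tending to one.

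Call $v$ \emph{admissible} if $\|v\|_1\le2$ and $Q(v)\ge Q(0)-\sqrt n\log n$. If $v_0$ is nonrandom, with $\|v_0\|_1\le2$ and $\|v_0\|_2^2=O(n^{-1/2})$, then
\begin{equation}\label{eq:compare}
Q(v_0)-Q(0)\ge\theta^\top Zv_0-C\|Zv_0\|_2^2=-O_\PP(\sqrt n).
\end{equation}

\subsection{Linearization}

\begin{lemma}[Uniform Linearization]\label{lem:lin}
Let $k=\lceil\sqrt n\log n\rceil$. With high probability, every admissible $v$ satisfies $\|v\|_2=\tO(n^{-1/4})$ and
\[
\gamma(v)=\zeta-Rv+e,\qquad\text{where }\max_{|T|\le k}\|e_T\|_2=\tO(1).
\]
\end{lemma}

\begin{proof}
Let $W=Z^\top DZ-\Lambda R\,\mathrm{Id}$, which is centered given $M$. With high probability:
\begin{enumerate}
\item[(i)] every principal submatrix of $W$ of order $2k$ has operator norm $\tO(n^{3/4})$;
\item[(ii)] every $k\times k$ submatrix of $Z$ has operator norm $\tO(n^{1/4})$;
\item[(iii)] $\|\zeta\|_\infty=\tO(1)$.
\end{enumerate}
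For (i), Bernstein's inequality gives $\PP\{|v^\top Wv|>t\mid M\}\le2\exp(-c\min\{t^2/n,t\})$ for each unit vector $v$. For (ii) and (iii), a bilinear form of $Z$ in two unit vectors is sub-Gaussian. The claims follow from union bounds over supports and $1/4$-nets, which contain $\exp(O(k\log n))$ points in total \citep[Section 4.4]{vershynin}. The diagonal entries of $D$ are bounded above and below, so (i) also gives $\|Z_T\|_{\rm op}=O(\sqrt n)$ for every set $T$ of at most $k$ columns.

If $v$ is a $k$-sparse unit vector, (ii) shows that the $k$ largest entries of $Zv$ have Euclidean norm $\tO(n^{1/4})$. Every other entry is then $\tO(1)$, so $\|Zv\|_4=\tO(n^{1/4})$.

Now let $\|v\|_1\le2$. Sort its entries by magnitude and cut them into blocks of size $k$. The Euclidean norms of the blocks sum to at most $[v]:=\|v\|_2+2/\sqrt k$. Summing over blocks gives, for $|T|\le k$,
\begin{equation}\label{eq:blocks}
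|v^\top Wv|\le\tO(n^{3/4})[v]^2,\qquad\|(Wv)_T\|_2\le\tO(n^{3/4})[v],\qquad\|Zv\|_4\le\tO(n^{1/4})[v].
\end{equation}
Strong concavity of $u$, (iii) and the first bound in \eqref{eq:blocks} give
\[
Q(v)-Q(0)\le\Lambda\zeta^\top v-c\,v^\top Z^\top DZv\le\tO(\sqrt n)-c'n\|v\|_2^2 .
\]
So $[v]=\tO(n^{-1/4})$ for admissible $v$. By Taylor's theorem, $\Lambda e=-Wv+Z^\top q$ with $|q_i|\le C(Zv)_i^2$. By \eqref{eq:blocks},
\[
\Lambda\|e_T\|_2\le\tO(n^{3/4})[v]+O(\sqrt n)\|Zv\|_4^2=\tO(\sqrt n).\qedhere
\]
\end{proof}

\subsection{Counting the Holdings}

From now on, $j$ ranges over the columns of $G$. Let $\bar\Phi$ be the standard normal tail function. Put $\ell=\sqrt{2\log(d/\sqrt n)}$ and $s_*=\alpha\sqrt n\,\ell$, and note that $s_*=o(k)$. For a constant $c>0$, define $x_c$ by $d\,\bar\Phi(x_c)=cs_*$. Mills' ratio gives $x_c\sim\ell$, and $x_c-x_{c'}\sim\log(c'/c)/\ell$ for $c<c'$.

We use the following form of Cram\'er's theorem \citep{fgl}. Let $\eta_i$ be independent and centered, with $\sum_i\EE\eta_i^2=1$ and $|\EE\eta_i^l|\le\frac12l!\,\epsilon^{l-2}\EE\eta_i^2$ for all $l\ge3$. Then, as $\epsilon\to0$, we have $\PP\{\sum_i\eta_i>x\}\sim\bar\Phi(x)$ uniformly for $0\le x=o(\epsilon^{-1/3})$.

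Given $M$, the $\zeta_j$ are i.i.d.\ sums of this kind, with $\epsilon=\tO(n^{-1/2})$ with high probability. Their tail is therefore equivalent to $\bar\Phi$ on $[0,\log n]$, and it is sub-Gaussian beyond that range. Since $\int_x^\infty\bar\Phi\sim\bar\Phi(x)/x$, Chebyshev's inequality gives
\begin{equation}\label{eq:order}
\#\{j:\zeta_j>x_c\}=(c+o_\PP(1))s_*,\qquad\sum_j(\zeta_j-x_c)_+=(c+o_\PP(1))R .
\end{equation}

\begin{lemma}[Value of One More Holding]\label{lem:improve}
Fix $0<c<c'<1$. There is $c_0>0$ such that the following holds with high probability. For every admissible $(h,w)$ with $w\ge0$, $\|w\|_1\ge c'$ and $\|w\|_0\le cs_*$, there is $w'\ge0$ with
\[
\|w'\|_1=\|w\|_1,\qquad\|w'\|_0\le\|w\|_0+1,\qquad Q(h,w')\ge Q(h,w)+c_0/\log n .
\]
\end{lemma}

\begin{proof}
Choose $c<c_1<c_2<c'$. Let $S$ be the support of $w$, and write $\gamma=\gamma(h,w)$. By \eqref{eq:order}, at least $(c_1-c-o(1))s_*$ indices outside $S$ have $\zeta_j>x_{c_1}$. By Lemma~\ref{lem:lin}, one of them, say $j_0$, has $|e_{j_0}|=\tO(n^{-1/4})$. Hence $\gamma_{j_0}\ge x_{c_1}-\tO(n^{-1/4})$.

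Let $S_+=\{j\in S:\gamma_j>x_{c_2}\}$. For $j\in S_+$ we have $Rw_j\le(\zeta_j-x_{c_2})_++|e_j|$. Moreover, $\|e_S\|_1=\tO(n^{1/4})=o(R)$. By \eqref{eq:order}, the weight of $S_+$ is at most $c_2+o(1)$. The weight of $S\setminus S_+$ is therefore bounded away from zero.

Move a total weight $t$ to $j_0$, taking it proportionally from $S\setminus S_+$. The derivative of $Q$ at $t=0$ is at least $\Lambda(\gamma_{j_0}-x_{c_2})$, which exceeds a constant multiple of $\sqrt n/\ell$. The second derivative is at least $-Cn$, because the columns of $Z$ have norm $O(\sqrt n)$. Taking $t$ to be a small multiple of $1/(\sqrt n\,\ell)$ gains a constant multiple of $1/\ell^2$, and $\ell^2=O(\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take $F$ empty. Apply \eqref{eq:compare} to equal weights on the first $\lfloor\sqrt n\rfloor$ assets. This shows that, with high probability, every solution $\hat w$ is admissible. For any fixed $c<1$, Lemma~\ref{lem:improve} then gives $\|\hat w\|_0>cs_*$.

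For the upper bound, fix $1<c_1<c_2<c$. By optimality, there is a number $\lambda$ such that $\gamma_j(\hat w)\le\lambda$ for all $j$, with equality on the support. Suppose that $\lambda\le x_{c_1}$. Then $R\hat w_j\ge\zeta_j-x_{c_1}-|e_j|$ for all $j$. Summing over $\{j:\zeta_j>x_{c_1}\}$ gives $R\ge(c_1-o(1))R$, which is impossible. So $\lambda>x_{c_1}$.

If $\|\hat w\|_0\ge cs_*$, then by \eqref{eq:order} the support contains a set $T$ of $\lfloor(c-c_2)s_*/2\rfloor$ indices with $\zeta_j\le x_{c_2}$. For these indices, $e_j=\lambda+R\hat w_j-\zeta_j\ge x_{c_1}-x_{c_2}$. Thus $\|e_T\|_2\ge n^{1/4-o(1)}$, which contradicts Lemma~\ref{lem:lin}.
\end{proof}

\section{Computational Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Choose an integer $\kappa\ge4$ and a rational $\omega\in(0,1/3)$ with
\begin{equation}\label{eq:choice}
c<(1-3\omega)\,\alpha\sqrt{1-1/(2\kappa)} .
\end{equation}
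Given a family of three-element subsets of $[3q]$, it is NP-complete to decide whether $q$ of them cover $[3q]$ \citep{gj}. We construct a market from such a family, and we may assume that $q$ is large.

\emph{The market.} Put $n=(2q)^5$, $d=n^\kappa$ and $\eta=\omega/(24q)$. Denote the standard basis of $\RR^{6q}$ by $f_i,f_i'$ for $i\in[3q]$, and let
\[
b=\eta\sum_i(5f_i+3f_i').
\]
Then $\|b\|_1=\omega$ and $\|b\|_2^2=O(1/q)$. Let $\mathcal A$ consist of the probability vectors
\[
a_T=\tfrac13\sum_{i\in T}f_i\quad(T\text{ in the family}),\qquad
a_{i,t}=tf_i+(1-t)f_i'\quad\big(i\in[3q],\ t\in[0,\tfrac12]\cap n^{-2}\mathbb Z\big).
\]
Take $F$ and $G$ as in Section~\ref{sec:S3}, with $6q$ and $d-|\mathcal A|=d-O(n^3)$ columns. The columns of $X$ are $M+F(a-b)$ for $a\in\mathcal A$, and $M-Fb+g_j$ for the columns $g_j$ of $G$. We have $\EE Y_{ij}^2\le\sigma^2(1+\|b\|_2^2)$, which proves (a).

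Write a portfolio as $(\pi,w)$, with $\pi$ indexed by $\mathcal A$, and call $h=\sum_a\pi_aa-b$ its \emph{exposure}. Its return vector is $M+Fh+Gw$, so its value is $Q(h,w)/n$. Moreover, $\|(h,w)\|_1\le2$ and $\|\pi\|_1=\omega+\one^\top h$. Denote the coordinates of $h$ by $h_i,h_i'$. When $\|h\|_\infty<\eta$, the following two facts hold.

\begin{enumerate}
\item[(I)] \emph{We have $\|\pi\|_0\ge4q$, with equality only if the triples held form an exact cover.} For each $i$ we have $5\eta+h_i>3\eta+h_i'>0$. The second inequality forces $\pi$ to hold some $a_{i,t}$. Since $t\le1/2$, the first forces it to hold some $a_T$ with $i\in T$.

\item[(II)] \emph{If an exact cover exists, there is $\tilde\pi\ge0$ with $\|\tilde\pi\|_0=4q$, $\|\tilde\pi\|_1=\omega+\one^\top h$ and exposure $\tilde h$ satisfying $\|\tilde h-h\|_1\le2n^{-2}$. If $h=0$, then $\tilde h=0$.} Put weight $12\eta$ on each triple of the cover. In the coordinates $f_i,f_i'$, it remains to supply $(\eta+h_i,3\eta+h_i')$. This equals $\lambda_i(t_i,1-t_i)$ for some $\lambda_i>0$ and $t_i\in[0,1/2]$. Put weight $\lambda_i$ on $a_{i,t}$, where $t$ is a grid point nearest to $t_i$. If $h=0$, then $t_i=1/4$ lies on the grid.
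\end{enumerate}

\emph{Nearly optimal portfolios reveal a cover.} Suppose that an exact cover exists. Let $(\pi,w)$ be feasible for \eqref{opt:card}, with $Q(h,w)$ within $1/\log^2n$ of the constrained maximum. The statements in this step hold with high probability, for all such portfolios at once.

By (II) with $h=0$, there is a feasible portfolio with zero exposure that spreads the weight $1-\omega$ equally over the first $\lfloor\sqrt n\rfloor$ columns of $G$. By \eqref{eq:compare}, $(h,w)$ is admissible. Lemma~\ref{lem:lin} gives $\|h\|_2=\tO(n^{-1/4})$. Since $\eta$ is of order $n^{-1/5}$, we have $\|h\|_\infty<\eta$. We also have $|\one^\top h|\le\sqrt{6q}\,\|h\|_2=o(1)$, so $\|w\|_1\ge1-2\omega$. By \eqref{eq:choice}, $\|w\|_0\le s\le(1-3\omega)s_*$. Lemma~\ref{lem:improve} therefore provides $w'$, which uses at most one more asset and increases $Q$ by $c_0/\log n$.

Suppose that $\|\pi\|_0>4q$. Then $(\tilde\pi,w')$ is feasible, with $\tilde\pi$ from (II). On $\{\|v\|_1\le2\}$ we have
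\[
\|\nabla Q(v)\|_\infty\le O(\sqrt n)\big(\|\theta\|_2+C\|Zv\|_2\big)=O(n),
\]
so replacing $h$ by $\tilde h$ changes $Q$ by $O(1/n)$. The new portfolio thus improves $Q$ by $c_0/\log n-O(1/n)>1/\log^2n$, which is a contradiction. Hence $\|\pi\|_0=4q$, and by (I) the triples held form an exact cover.

\emph{The reduction.} Simulate $X$ to the polynomial precision that the presumed algorithm can request. Run the algorithm for each $s\le n$, and accept if the triples held by some output form an exact cover. This procedure never accepts a negative instance. It accepts a positive instance with probability at least $1/2-o(1)$. Hence $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
For (b), apply Theorem~\ref{thm:hard} with $u(z)=-z^2$, $M_0\sim N(0,1)$ and $\varepsilon\sim N(0,\sigma^2)$, where $\sigma\in(c,\nu)$ is rational. Then $\alpha=\sigma$. The resulting markets are centered Gaussian, with $\tau\ge1$ and $\max_j\Sigma_{jj}\le1+\sigma^2+o(1)$. They belong to $\mathcal G(\nu,\kappa)$ for large $n$.

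The first claim in (a) is Corollary~\ref{cor:gauss} for $\bar s$. For the algorithm, we only need to account for rounding. Let $\tilde X=X+n^{-2}\Gamma$, where $\Gamma$ is an independent standard Gaussian matrix. With high probability, this changes the value of every portfolio by $\tO(n^{-2})$. By Corollary~\ref{cor:gauss}, with high probability every basic solution for $\tilde X$ holds at most $s$ assets.

By Cramer's rule applied to the optimality conditions, the supports of the basic solutions are determined by the signs of at most $(d+1)2^d$ polynomials in the entries. These have degree $D=O(d)$ and integer coefficients of size $2^{\mathrm{poly}(n)}$. For $\epsilon\le1$, a univariate polynomial of degree at most $D$ with leading coefficient $\lambda$ has modulus at least $|\lambda|\epsilon^D$ outside $D$ intervals of length $2\epsilon$. Apply this to one entry of $\tilde X$ at a time, conditionally on $X$, with $\epsilon=4^{-d}$. A union bound shows that, with high probability, each of the polynomials that is not identically zero has modulus at least $2^{-\mathrm{poly}(n)}$ at $\tilde X$.

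Rounding $\tilde X$ to polynomially many bits therefore preserves all the signs. The rounded convex quadratic program can be solved exactly in polynomial time \citep{ktk}. Any basic solution to it is feasible for \eqref{opt:card} and has value within $\tO(n^{-2})$ of the optimum.
\end{proof}

\end{document}
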